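\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\LMO}{LMO}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Rate of the Frank-Wolfe Gap for Quasi-Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $t$ linear minimizations, the Frank-Wolfe gap can be made $O(1/t)$ for a smooth convex objective and $O(1/\sqrt t)$ for a smooth non-convex one. We show that for quasi-convex objectives with a Lipschitz gradient, the optimal affine invariant rate is $t^{-2/3}$, up to logarithmic factors. It is attained on every compact convex domain by alternating Frank-Wolfe steps with a controlled retreat towards the starting point. The matching lower bound holds for all randomized first-order methods.
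\end{abstract}

\section{Introduction}
Let $\M\subset\R^d$ be compact and convex, and let $f$ be continuously differentiable in a neighborhood of $\M$. We study the problem
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\M}f(x)
\end{equation}
when $f$ is \emph{quasi-convex}, meaning that its sublevel sets in $\M$ are convex. The domain is accessed through a linear minimization oracle, which returns a point $\LMO(r)\in\arg\min_{s\in\M}\ip{r}{s}$. Progress is measured by the Frank-Wolfe (FW) gap
\[
g(x):=\max_{s\in\M}\ip{\nabla f(x)}{x-s},
\]
which vanishes exactly at the stationary points of~\eqref{eq:problem}.

Let $C$ bound the curvature constant of $f$, recalled in~\eqref{eq:Cf}, and let $h_0:=f(x_0)-f^*$ for a starting point $x_0\in\M$. The algorithm of \citet{FW} reaches $g(x)\le\epsilon$ in $O(C/\epsilon)$ iterations if $f$ is convex \citep{Jaggi}. \citet{LJ} proved that, for small $\epsilon$, $O(h_0C/\epsilon^2)$ iterations suffice without convexity. He also pointed to the rates of \citet{Dunn} for increasing transformations of smooth convex functions, and remarked on how special these quasi-convex functions are. This suggests a question: \emph{does quasi-convexity by itself give a better affine invariant rate for the FW gap?}

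The convex analysis does not carry over. A quasi-convex function can be flat far above its minimum, so the gap no longer bounds the suboptimality. The classical analysis of quasi-convex minimization tracks the Euclidean distance to a minimizer, which is not affine invariant.

The answer is nevertheless yes. Suppose that $\nabla f$ is $L$-Lipschitz for some norm, and put $C=L\diam(\M)^2$. We prove that, up to logarithmic factors, the dimension-free complexity of reaching $g(x)\le\epsilon$ is
\begin{equation}\label{eq:main}
\min\Big\{\frac{h_0C}{\epsilon^2},\ \Big(\frac C\epsilon\Big)^{3/2}\Big\}.
\end{equation}
Quasi-convexity thus replaces $h_0$ by $\min\{h_0,\sqrt{C\epsilon}\}$ in the non-convex bound. Algorithm~\ref{alg} attains~\eqref{eq:main} with one function value, one gradient and one linear minimization per step (Theorem~\ref{thm:upper}). No first-order method does better, even with full knowledge of $\M$ (Theorem~\ref{thm:lower}).

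The upper bound in fact needs only a finite curvature constant, together with a bound on the slope of $f$ that enters through its logarithm. Theorem~\ref{thm:dunn} shows that this second parameter cannot be dropped. In terms of the curvature constant and $h_0$ alone, the bound $h_0C/\epsilon^2$ is essentially optimal even for Dunn's functions.

\begin{algorithm}[t]
\caption{Frank-Wolfe with retreats}\label{alg}
\textbf{Input:} $x_0\in\M$ and $0<\epsilon\le C\le G$.\\
Set $\gamma:=\epsilon/C$, $\tau:=4+\ln(G/\epsilon)$ and $n:=\lceil\tau/\gamma\rceil$.\\
A \emph{FW step} maps $x$ to $x+\min\{g(x)/C,1\}\,(\LMO(\nabla f(x))-x)$.\\
As soon as an oracle call shows that the current point has gap at most $\epsilon$, return that point.
\begin{algorithmic}[1]
\STATE $u:=x_0$
\FOR{$k=1,2,\dots$}
\STATE Let $x_k$ be the result of $2n+1$ FW steps from $u$, and set $y_0:=x_k$
\FOR{$j=0,\dots,n-1$}
\STATE $s_j:=\LMO(\nabla f(y_j))$, \ $g_j:=\ip{\nabla f(y_j)}{y_j-s_j}$, \ $\sigma_j:=\ip{\nabla f(y_j)}{x_0-s_j}$
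\STATE $\lambda_j:=f(x_k)+j\gamma\epsilon-f(y_j)+\epsilon/2$ \COMMENT{permitted rate of ascent}
\STATE $\omega_j:=\min\{1,(g_j+\lambda_j)/\sigma_j\}$, with $\omega_j:=1$ if $\sigma_j=0$
\STATE $y_{j+1}:=(1-\gamma)y_j+\gamma\big((1-\omega_j)s_j+\omega_jx_0\big)$ \COMMENT{retreat step}
\ENDFOR
\STATE Let $u$ be a point $y_j$, $0\le j<n$, that minimizes $f(y_j)-\frac12\min\{g_j,g_j^2/C\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results}
Two affine invariant constants appear in the bounds. The \emph{curvature constant} $C_f$ is the smallest nonnegative number such that
\begin{equation}\label{eq:Cf}
f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\tfrac{\gamma^2}{2}C_f
\qquad(x,s\in\M,\ \gamma\in[0,1]).
\end{equation}
The second is the largest slope along a segment that ends at $x_0$:
\[
G_f:=\max_{y\in\M,\ w\in[0,1]}\ip{\nabla f((1-w)y+wx_0)}{x_0-y}.
\]
It is always finite, and $h_0\le G_f$ by the mean value theorem. If $\nabla f$ is $L$-Lipschitz from a norm to its dual, the slope along each segment varies by at most $L\diam(\M)^2$. Hence
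\[
C_f\le L\diam(\M)^2,\qquad G_f\le\min\{h_0,g(x_0)\}+L\diam(\M)^2,
\]
and in this case a valid input $G$ can be read off the first oracle call.

\subsection{Upper bound}

\begin{theorem}[Rate on quasi-convex objectives]\label{thm:upper}
Let $f$ be quasi-convex on $\M$, and let $0<\epsilon\le C\le G$ with $C\ge C_f$ and $G\ge G_f$. Put $\tau=4+\ln(G/\epsilon)$. Then Algorithm~\ref{alg} returns a point with $g(x)\le\epsilon$ after
\[
O\bigg(\min\Big\{\Big(\frac{\tau C}{\epsilon}\Big)^{3/2}+\frac{\tau^2C}{\epsilon},\ \ \frac{h_0C}{\epsilon^2}+\frac{\tau C}{\epsilon}\Big\}\bigg)
\]
steps, with a universal implied constant. The second bound holds without quasi-convexity.
\end{theorem}

The proof follows the iterates through a function of one variable,
\[
v(w):=\min_{y\in\M}f\big((1-w)y+wx_0\big),\qquad w\in[0,1].
\]
This is the best value attainable while keeping weight $w$ on the starting point. It is continuous and nondecreasing, with $v(0)=f^*$, $v(1)=f(x_0)$ and $v(w)\le f^*+Gw$.

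Here is the idea, ignoring logarithms. A retreat moves weight back to $x_0$ while letting $f$ rise slowly. By quasi-convexity, small gaps make this cheap. If $v$ is steep at the current level, it cannot be cheap, so the retreat must meet a large gap or a low value. A round therefore behaves like a gradient step on $v$. It also lowers $f$ by at least $\epsilon$. Where $v$ has slope $\mu$, a round thus moves $w$ by about $\max\{\mu/C,\epsilon/\mu\}\ge\sqrt{\epsilon/C}$. This gives $\sqrt{C/\epsilon}$ rounds of $C/\epsilon$ steps each.

\begin{lemma}\label{lem:v}
For every $w\in[0,1]$ there is a number $\mu\le G$ such that
\begin{equation}\label{eq:v}
v(w')\le v(w)+\mu(w'-w)+2C(w'-w)^2\qquad\text{for all }w'\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ attain $v(w)$, and put $\psi(a):=f((1-a)y+ax_0)$. We have
\[
\psi(a')\le\psi(a)+\psi'(a)(a'-a)+2C(a'-a)^2
\]
in two cases. If $a\ge\frac12$ and $a'<a$, use~\eqref{eq:Cf} with $s=y$ and step size $(a-a')/a$. If $a\le\frac12$ and $a'>a$, use $s=x_0$ and step size $(a'-a)/(1-a)$. So for $c>2C$, the function $\psi(a)-ca^2$ lies strictly below each of its interior tangents on at least one side of the point of tangency. Adding an affine function to it can therefore never produce a local minimum in $(0,1)$, which implies that it is concave. Letting $c\downarrow2C$ proves the displayed inequality for all $a,a'$. Since $v\le\psi$ with equality at $w$, we can take $\mu=\psi'(w)$.
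\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $R:=n\gamma\epsilon$, so that $R\ge\tau\epsilon\ge4\epsilon$. A round has $3n+1=O(\tau C/\epsilon)$ steps.

\medskip\noindent\emph{Step 1: function values within a round.}
We claim that during round $k$,
\begin{equation}\label{eq:ceiling}
y_j\in\M\quad\text{and}\quad f(y_j)\le f(x_k)+j\gamma\epsilon\qquad(0\le j\le n).
\end{equation}
This is true for $j=0$. If it holds for $j$, then $\lambda_j\ge\epsilon/2$. As $\sigma_j\ge0$, we get $\omega_j\in[0,1]$ and $y_{j+1}\in\M$. The directional derivative along the retreat is $-g_j+\omega_j\sigma_j\le\lambda_j$, so~\eqref{eq:Cf} gives
\[
f(y_{j+1})\le f(y_j)+\gamma\lambda_j+\tfrac12\gamma\epsilon
=(1-\gamma)f(y_j)+\gamma\big(f(x_k)+j\gamma\epsilon\big)+\gamma\epsilon .
\]
This proves~\eqref{eq:ceiling} for $j+1$.

By~\eqref{eq:Cf}, a FW step at gap $g$ lowers $f$ by at least $\Delta(g):=\frac12\min\{g,g^2/C\}$. Before termination this exceeds $\gamma\epsilon/2$, so $2n$ FW steps lower $f$ by more than $R$. Define
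\[
H_k:=f(x_k)+R,\qquad \delta_k:=f(x_k)-f(x_{k+1}),\qquad e_j:=H_k-f(y_j)\ge0 .
\]
Whenever $x_{k+1}$ is computed, the choice of $u$ ensures $f(x_{k+1})\le f(y_j)-\Delta(g_j)-R$, that is,
\begin{equation}\label{eq:round}
e_j+\Delta(g_j)\le\delta_k\qquad(0\le j<n).
\end{equation}
In particular $\delta_k\ge e_0=R$, and also $H_1<f(x_0)$. At most $1+h_0/R$ rounds are therefore started. This proves the second bound of the theorem.

Let $w_k$ be the largest $w$ with $v(w)\le H_k$. Since $f^*+R\le H_k<f(x_0)$, we have $v(w_k)=H_k$ and $R/G\le w_k<1$. Let $\mu_k$ be the number given by Lemma~\ref{lem:v} at $w_k$.

\medskip\noindent\emph{Step 2: the retreat detects the slope of $v$.}
We show that if $k\ge2$ and $x_{k+1}$ is computed, then
\begin{equation}\label{eq:key}
\mu_kw_k\le32\big(\delta_k+\sqrt{C\delta_k}\big).
\end{equation}
Drop the index $k$ and suppose that~\eqref{eq:key} fails. Then $\mu>0$ and $\mu^2>1024\,C\delta$. Fix $j<n$. From~\eqref{eq:round},
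\[
e_j\le\delta\le\mu w/32,\qquad g_j\le\max\{2\delta,\sqrt{2C\delta}\}\le\mu w/16 .
\]
The number $w':=w-2e_j/\mu$ lies in $[w/2,w]$, and~\eqref{eq:v} gives
\[
v(w')\le H-2e_j+8Ce_j^2/\mu^2\le H-e_j=f(y_j).
\]
So some point $z=(1-w')y+w'x_0$ with $y\in\M$ has $f(z)\le f(y_j)$. By quasi-convexity, $f\le f(y_j)$ on the segment $[y_j,z]$. Together with the optimality of $s_j$, this yields
\[
0\ge\ip{\nabla f(y_j)}{z-y_j}\ge-g_j+w'\sigma_j .
\]
This is the only use of quasi-convexity. Reading the left side below as $+\infty$ if $\sigma_j=0$, we obtain
\begin{equation}\label{eq:omega}
\frac{g_j+\lambda_j}{\sigma_j}\ \ge\ w'+\frac{w'\lambda_j}{g_j}\ \ge\ w+\frac{8\lambda_j-2e_j}{\mu}\ \ge\ w+\frac{3\epsilon-2(n-j)\gamma\epsilon}{\mu}.
\end{equation}
The last step uses $e_j\le\lambda_j+(n-j)\gamma\epsilon$ and $\lambda_j\ge\epsilon/2$.

Next, $w+3\epsilon/\mu\le1$. Indeed, $k\ge2$ gives $v(1)-v(w)\ge R\ge4\epsilon$, whereas $1-w<3\epsilon/\mu$ and~\eqref{eq:v} would give $v(1)-v(w)\le3\epsilon+18C\epsilon^2/\mu^2<4\epsilon$. The right side of~\eqref{eq:omega} is therefore also a lower bound on $\omega_j$.

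Unrolling the retreat writes $y_n=(1-\hat w)y+\hat wx_0$ for some $y\in\M$, where
\[
\hat w:=\sum_{i=1}^n\gamma(1-\gamma)^{i-1}\omega_{n-i}.
\]
Since $(1-\gamma)^n\le e^{-\tau}$ and $\sum_{i\ge1}i\gamma^2(1-\gamma)^{i-1}=1$,
\[
\hat w\ \ge\ (1-e^{-\tau})\Big(w+\frac{3\epsilon}{\mu}\Big)-\frac{2\epsilon}{\mu}\ \ge\ w+\frac\epsilon G-e^{-\tau}\ >\ w .
\]
But $v(\hat w)\le f(y_n)\le H$ by~\eqref{eq:ceiling}. This contradicts the maximality of $w$ and proves~\eqref{eq:key}.

\medskip\noindent\emph{Step 3: counting the rounds.}
Suppose that $x_{K+2}$ is computed, and let $1\le k\le K$. Write $w_k=(1+\beta_k)w_{k+1}$ with $\beta_k>0$. Applying~\eqref{eq:v} at $w_{k+1}$ and then~\eqref{eq:key}, we get
\begin{equation}\label{eq:beta}
\delta_k=v(w_k)-v(w_{k+1})\le32\,\delta_{k+1}\beta_k+32\sqrt{C\delta_{k+1}}\,\beta_k+2C\beta_k^2 .
\end{equation}
Put $q_k:=\delta_k/\delta_{k+1}$ and $\rho:=\frac1{100}\min\{1,\sqrt{R/C}\}$. Then $\beta_k\ge\rho\min\{q_k,\sqrt{q_k}\}$. Otherwise, since $R\le\min\{\delta_k,\delta_{k+1}\}$, each term on the right of~\eqref{eq:beta} would be smaller than $\delta_k/3$.

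The arithmetic-geometric mean inequality gives $1+\sqrt q\ge2q^{1/4}$ and $1+q\ge4(q/27)^{1/4}$, and both right sides exceed $e^{1/2}q^{1/4}$. By concavity of the logarithm,
\[
\ln(1+\beta_k)\ge\rho\ln\big(1+\min\{q_k,\sqrt{q_k}\}\big)\ge\rho\big(\tfrac12+\tfrac14\ln q_k\big).
\]
We sum over $k$ and use $w_{K+1}\ge\epsilon/G$, $\delta_1\ge\epsilon$ and $\delta_{K+1}\le h_0\le G$:
\[
\tau\ge\ln\frac{w_1}{w_{K+1}}\ge\rho\Big(\frac K2+\frac14\ln\frac{\delta_1}{\delta_{K+1}}\Big)\ge\rho\Big(\frac K2-\frac\tau4\Big).
\]
Hence $K\le2\tau/\rho+\tau/2=O(\tau+\sqrt{\tau C/\epsilon})$. Multiplying by the length of a round gives the first bound.
\end{proof}

\subsection{Lower bounds}
A \emph{method} knows $\M$, may be randomized, and queries $(f(x),\nabla f(x))$ at adaptively chosen points of $\M$. Its output counts as a query. Linear minimizations and projections are free. The method \emph{fails for $T$ queries} on $f$ if, with probability at least $1/2$, its first $T$ query points all have gap larger than $\epsilon$.

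In the next two theorems, $c>0$ is a universal constant, $0<\epsilon\le c\min\{C,h\}$, and $\ell:=\ln(C/\epsilon)$. The domain is $\M=[-1,1]^d$ with the norm $\|\cdot\|_\infty$, for a suitable $d$ polynomial in $C/\epsilon$ and $h/\epsilon$. The bounds on $h_0$ and $G_f$ hold for every starting point.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Every method fails for at least
\[
c\,\frac{C}{\epsilon\ell}\,\min\bigg\{\frac h\epsilon,\sqrt{\frac{C}{\epsilon\ell}}\bigg\}
\]
queries on some quasi-convex $f$ with an $L$-Lipschitz gradient on $\M$, where $L\diam(\M)^2\le C$, $G_f\le C$ and $h_0\le h$.
\end{theorem}

\begin{theorem}[The curvature constant alone is not enough]\label{thm:dunn}
Every method fails for at least $c\,hC/(\epsilon^2\ell)$ queries on some $f=2\epsilon\ln B$, where $B$ is convex, twice continuously differentiable and positive on $\M$, and where $C_f\le C$, $h_0\le h$ and $G_f\le\epsilon e^{h/\epsilon}$.
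\end{theorem}

Both instances force a method to solve $N$ convex problems in succession, each costing $m\approx C/\epsilon$ queries and lowering $f$ by about $\epsilon$. The difficulty is to join these problems into one smooth quasi-convex function. For Theorem~\ref{thm:lower} we prescribe the sublevel sets directly. The joins then have curvature of order $\epsilon N^2$, which permits $N\approx\sqrt{C/\epsilon}$. For Theorem~\ref{thm:dunn} we use joins with very negative curvature, which $C_f$ does not see.

We write $\|DF\|$ and $\|D^2F\|$ for the suprema of $|DF[\xi]|$ and $|D^2F[\xi,\xi]|$ over $\|\xi\|_\infty\le1$, at a given point. By polarization, $2\sup\|D^2F\|$ is a Lipschitz constant for $\nabla F$. The first tool builds a function from its sublevel sets.

\begin{lemma}\label{lem:implicit}
For $a=1,\dots,\nu$, let $B_a$ be a convex $\mathcal C^2$ function with $\|DB_a\|\le1$. Let $r_a:\R\to\R$ be $\mathcal C^2$ with $r_a'>0$ and $r_a(+\infty)=+\infty$, and suppose that $r_a(-\infty)=-\infty$ for some $a$. For $b>0$ and $p\ge3$, the equation
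\begin{equation}\label{eq:implicit}
\sum_a\big(B_a(z)-r_a(t)\big)_+^p=b^p
\end{equation}
has a unique solution $t=F(z)$, and $F$ is quasi-convex and $\mathcal C^2$. Put $\theta_a:=(B_a(z)-r_a(F(z)))_+\le b$, and call term $a$ \emph{active} at $z$ if $\theta_a>0$. With the derivatives of $r_a$ evaluated at $F(z)$,
\begin{equation}\label{eq:grad}
\nabla F=\frac{\sum_a\theta_a^{p-1}\nabla B_a}{\sum_a\theta_a^{p-1}r_a'}.
\end{equation}
Suppose that the active terms at $z$ satisfy $0<r_-\le r_a'\le r_+$, $|r_a''|\le r_a'$ and $\|D^2B_a\|\le\kappa r_a'$, and that $p-1\ge\ln(\nu r_+/r_-)$. Then, at $z$,
\begin{equation}\label{eq:hess}
\|DF\|\le\frac1{r_-},\qquad\|D^2F\|\le\kappa+\frac{1+4ep\,r_+/b}{r_-^2}.
\end{equation}
\end{lemma}
\begin{proof}
As $t$ increases, the left side of~\eqref{eq:implicit} decreases from $+\infty$ to $0$, with a negative derivative wherever it is positive. So $F$ is well defined, and it is $\mathcal C^2$ by the implicit function theorem. We have $F(z)\le t$ exactly when the left side is at most $b^p$, which is a convex condition on $z$.

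Differentiating once gives~\eqref{eq:grad} and the bound on $\|DF\|$. Let $Z:=\sum_a\theta_a^{p-1}r_a'$ and $\|\xi\|_\infty\le1$. Differentiating again gives
\[
Z\,D^2F[\xi,\xi]=\sum_a\theta_a^{p-1}\big(D^2B_a[\xi,\xi]-r_a''DF[\xi]^2\big)
+(p-1)\sum_a\theta_a^{p-2}\big(DB_a[\xi]-r_a'DF[\xi]\big)^2 .
\]
The first sum is at most $Z(\kappa+r_-^{-2})$ in absolute value. In the second, each active square is at most $(1+r_a'/r_-)^2\le4r_a'r_+/r_-^2$. Finally, $\sum_a\theta_a^{p-1}\ge b^{p-1}$ implies $Z\ge r_-b^{p-1}$, so H\"older's inequality over the active terms gives
\[
\sum_a\theta_a^{p-2}r_a'\le Z\,(\nu r_+/Z)^{1/(p-1)}\le eZ/b. \qedhere
\]
\end{proof}

\paragraph{The convex building block.}
Fix an integer $m\ge2$ and put $\eta:=1/(16m)$. Call a coordinate \emph{small} if its absolute value is at most $\eta/4$. Define $S:\R^m\to\R$ by Lemma~\ref{lem:implicit} with $B_i(u)=u_i-i\eta$, $r_i(t)=t$, $b=\eta/4$ and $p=3+\ln m$. Here the left side of~\eqref{eq:implicit} is jointly convex in $(u,t)$, so $S$ is convex. Moreover,
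\begin{equation}\label{eq:S}
S(u)<\max_iu_i,\qquad\|DS\|\le1,\qquad\|D^2S\|=O(m\ln m).
\end{equation}
If $u_j,\dots,u_m$ are small, then $S(u)\ge B_j(u)-b\ge-(j+\frac12)\eta$, while $B_i(u)\le-(j+\frac34)\eta$ for $i>j$. These later terms are inactive. Therefore
\begin{equation}\label{eq:Schain}
u_j,\dots,u_m\text{ small}\quad\Longrightarrow\quad S(u)\ge-\tfrac18\ \text{ and }\ \partial_iS(u)=0\text{ for }i>j.
\end{equation}

\paragraph{Hiding the coordinates.}
Let $Q:=[-1,1]^T$, and let $Q_j$ be the set of $z\in Q$ for which $z_j,\dots,z_T$ are all small. A $\mathcal C^1$ function $F$ is a \emph{chain} if $\partial_iF=0$ on $Q_j$ whenever $i>j$. The following argument is standard; see Section~\ref{sec:related}.

\begin{lemma}\label{lem:hide}
Let $F$ be a chain whose FW gap over $Q$ exceeds $\epsilon$ at every point of $Q_T$. Put $J:=\lceil32\eta^{-2}\ln(4T^2)\rceil$ and $d:=TJ$. For every method there is a linear map $A$, nonexpansive for $\|\cdot\|_\infty$ and mapping $[-1,1]^d$ onto $Q$, such that the method fails for $T$ queries on $F\circ A$.
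\end{lemma}
\begin{proof}
Split $x$ into $T$ groups $x_{[i]}\in\R^J$, and set $(Ax)_i:=\ip{\zeta_i}{x_{[i]}}/J$, where the $\zeta_i$ are independent and uniform in $\{\pm1\}^J$. This map is nonexpansive and onto $Q$. So the gap of $F\circ A$ at $x$ equals that of $F$ at $Ax$.

Let $\pi_j$ set all coordinates after the $j$th to zero. Run the method against the oracle that answers query $j$ using the function $F\circ\pi_j\circ A$. Its $j$th query $x^{(j)}$ is then independent of $\zeta_j,\dots,\zeta_T$. By Hoeffding's inequality and a union bound, $Ax^{(j)}\in Q_j$ for all $j\le T$, except with probability $2T^2e^{-J\eta^2/32}\le\frac12$. The functions $F$ and $F\circ\pi_j$ agree on the full-dimensional box $Q_j$, and so do their gradients. On the good event the run thus coincides with the true run on $F\circ A$, and all $T$ gaps exceed $\epsilon$ because $Q_j\subseteq Q_T$. Averaging gives a fixed $A$.
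\end{proof}

In both proofs below, $T=Nm$ and $z=(z^1,\dots,z^N)$ consists of $N$ consecutive blocks of length $m$. We take $m:=\lfloor c_1C/(\epsilon\ell)\rfloor$ for a small universal $c_1>0$, so that $\epsilon m\ln m\le c_1C$. The constant $c$ is chosen after $c_1$, small enough that $m\ge2$ and $N\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N:=\lfloor\min\{\sqrt m,\ h/(768\epsilon)\}\rfloor$. Define $F$ by Lemma~\ref{lem:implicit} with $b=\frac18$, $p=3+\ln(48N^2(m+1))$, and the following terms for each block $k$:
\[
\begin{array}{lll}
\text{one \emph{fine} term:}&B(z)=S(z^k),&r(t)=-\frac12+e^{t+k};\\[3pt]
m\text{ \emph{coarse} terms:}&B(z)=z^k_i\quad(1\le i\le m),\quad&r(t)=-\frac34+4e^{t+k}+\frac{t}{24N}.
\end{array}
\]
Fix $z\in Q$ and let $t=F(z)$. Every $B$ is at most $1$ on $Q$, and every $r(0)$ exceeds $1$. Hence $t<0$.

\emph{Smoothness.} An active term has $r(t)<1$. For a fine term this gives $r'<\frac32$. For a coarse term it gives $4e^{t+k}<\frac{15}8$ if $t\ge-3N$, and the same bound is immediate if $t<-3N$. So $r'\le2$ for all active terms.

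Every coarse term has $r'\ge1/(24N)$. If the fine term of block $k$ is active, then~\eqref{eq:S} and the bound $\theta_a\le b$ for the coarse terms give
\[
-\tfrac12+e^{t+k}<S(z^k)<\max_iz^k_i\le-\tfrac58+4e^{t+k}.
\]
That term therefore has $r'=e^{t+k}>\frac1{24}$. We can now apply~\eqref{eq:hess} with $r_-=1/(24N)$, $r_+=2$ and $\kappa=24\sup\|D^2S\|$. Since $N^2\le m$, we get on $Q$
\begin{equation}\label{eq:Fsmooth}
\|DF\|\le24N,\qquad\|D^2F\|=O\big((m+N^2)\ln m\big)=O(m\ln m).
\end{equation}

\emph{Chain property.} Suppose that $z^k_j$ and all later coordinates are small. By~\eqref{eq:Schain}, $S(z^k)\ge-\frac18$, so the bound $\theta_a\le b$ for the fine term forces $e^{t+k}\ge\frac14$. In particular $t\ge-3N$. The coarse terms of blocks $k,\dots,N$ then have $r(t)\ge\frac18$, so those of the small coordinates are inactive. The fine terms of blocks $k+1,\dots,N$ have $r(t)\ge\frac e4-\frac12>\frac18$ and are inactive too. By~\eqref{eq:grad} and~\eqref{eq:Schain}, all partial derivatives of $F$ after $z_j^k$ vanish.

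\emph{Gap.} On $Q_T$ we have just seen that $t\ge-3N$, so every $r(t)$ is at least $-\frac78$. Every term has $B(-\one)\le-1$. For an active term, convexity gives
\[
\ip{\nabla B(z)}{z+\one}\ge B(z)-B(-\one)>\tfrac18 .
\]
By~\eqref{eq:grad} and $r_+=2$, the gap of $F$ at $z$ exceeds $\frac1{16}$.

Lemma~\ref{lem:hide} now gives a quasi-convex function $f=16\epsilon F\circ A$ on which the method fails for $Nm$ queries. By~\eqref{eq:Fsmooth}, $L\diam(\M)^2=O(\epsilon m\ln m)\le C$ and $h_0\le G_f\le768\epsilon N\le\min\{h,C\}$, provided $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dunn}]
Let $N:=\lfloor h/(16\epsilon)\rfloor$, $p:=3+\ln m$ and $\alpha:=10^{-3}$. The function
\[
P(u):=\|u+\one\|_p^3+\frac1m\sum_{i=1}^m(u_i+1)
\]
is convex and $\mathcal C^2$. We have $\|\xi\|_p\le e\|\xi\|_\infty$, and the second derivative of $\|\cdot\|_p$ at $y\ne0$ in direction $\xi$ is at most $(p-1)\|\xi\|_p^2/\|y\|_p$. On $[-1,1]^m$ this gives
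\begin{equation}\label{eq:P}
0\le P\le163,\qquad\|DP\|\le243,\qquad\|D^2P\|\le3e^2(p+1)\|u+\one\|_p\le3e^2(p+1)\,mP .
\end{equation}
Fix a convex $\mathcal C^2$ function $\phi$ with $\phi(t)=\max\{t,0\}$ for $|t|\ge\frac18$. Starting from $B_{N+1}:=1$, define for $k=N,\dots,1$
\[
U_k:=S(z^k)+\tfrac12,\qquad V_k:=\alpha\big(P(z^k)+B_{k+1}\big),\qquad B_k:=V_k+\phi(U_k-V_k).
\]
The map $(U,V)\mapsto V+\phi(U-V)$ is convex and nondecreasing in each argument. Its partial derivatives sum to one, and it exceeds $\max\{U,V\}$ by an amount in $[0,\frac18]$. By induction, each $B_k$ is convex, and on $Q$
\[
0<V_k<\tfrac14,\qquad\alpha B_{k+1}\le B_k\le2,\qquad\|DV_k\|\le1,\qquad\|DB_k\|\le1 .
\]

\emph{Curvature.} The chain rule gives
\[
\|D^2B_k\|\le\|D^2S\|+4\sup\phi''+\alpha\big(\|D^2P\|+\|D^2B_{k+1}\|\big),
\]
so $\|D^2B_k\|=O(m\ln m)$ uniformly in $k$. We claim the stronger bound $\|D^2B_k\|\le c_2(m\ln m)B_k$ on $Q$, with $c_2$ universal. If $U_k\ge-\frac18$, some coordinate of $z^k$ is at least $-\frac58$. Then $B_k\ge\alpha(3/8)^3$, and the claim follows from the uniform bound. If $U_k<-\frac18$, then $B_k=V_k$ near $z$, and the claim follows from~\eqref{eq:P} and the claim for $k+1$, with the same $c_2$. Consequently $F:=\ln B_1$ satisfies
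\[
D^2F[\xi,\xi]\le D^2B_1[\xi,\xi]/B_1\le c_2(m\ln m)\|\xi\|_\infty^2 .
\]

\emph{Chain property and gap.} If $z^k_j$ and all later coordinates are small, then $U_k\ge\frac38>V_k+\frac18$, so $B_k=U_k$ near $z$. The function $B_1$ depends on blocks $k,\dots,N$ only through $B_k$, so $F$ is a chain by~\eqref{eq:Schain}. On $Q_T$ we have $B_1\ge\frac38\alpha^{N-1}$, whereas $B_1(-\one)=\alpha^N$. By convexity of $B_1$, the gap of $F$ on $Q_T$ is at least $1-\alpha^N/B_1>\frac12$.

Lemma~\ref{lem:hide} gives $f=2\epsilon F\circ A$ on which the method fails for $Nm$ queries. Its curvature constant is at most $8c_2\epsilon m\ln m\le C$, provided $c_1$ is small enough. Since $\alpha^N\le B_1\le2$ on $Q$, we have $h_0\le2\epsilon\ln(2\alpha^{-N})\le16\epsilon N\le h$ and $G_f\le4\epsilon\alpha^{-N}\le\epsilon e^{h/\epsilon}$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{FW methods.}
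For quasi-convex objectives on a general compact convex domain, the best earlier affine invariant bound on the gap that we know of is the non-convex bound of \citet{LJ}. His one-step decrease estimate is used in Step~1 above. Other guarantees require more structure. \citet[Note~5.5]{Dunn} bounds the suboptimality when $f$ is an increasing transformation of a smooth convex function. Theorem~\ref{thm:dunn} is consistent with this, because the slope of its transformation varies by an exponentially large factor. \citet{RWM} analyze FW with line-search on strictly locally quasi-convex functions, assuming a strongly convex domain. Rates of order $1/t$ hold under quasar-convexity \citep{MR,NKS}. That assumption bounds the suboptimality by a multiple of the gap, which quasi-convexity does not.

\paragraph{Gradient methods for quasi-convex objectives.}
\citet{Nesterov} showed that normalized gradient descent minimizes Lipschitz quasi-convex functions in $O(1/\epsilon^2)$ steps. \citet{HLS} obtain $O(1/\epsilon)$ in the unconstrained case, for functions that are smooth near a minimizer and whose gradient vanishes only at minimizers. These bounds use Euclidean constants, and constraints are handled by projection. Our lower bounds are in the $\ell_\infty$ geometry. They do not rule out better rates in terms of Euclidean constants or in fixed dimension. We have also not determined the exact logarithmic factors in~\eqref{eq:main}.

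\paragraph{Level methods.}
In convex optimization, the optimal value over dilated copies of a domain is a familiar tool. It is the Pareto curve of \citet{BF}, and it drives the parametric conditional gradient method of \citet{HJN}. Restricting a step by a level of the linearized objective goes back at least to the level methods of \citet{LNN}; see \citet{CLMR} for a projection-free level method. These methods rely on affine lower bounds supplied by convex functions. Our function $v$ need not be convex. We use a quadratic upper bound on it instead, and we let the level rise in order to detect its slope.

\paragraph{Lower bounds.}
The block $S$ is a local smoothing of the maximum of shifted coordinates of \citet{NY}. \citet{GN} used a smoothing with the same locality property to show that, for convex objectives on the cube, the FW rate is optimal up to a logarithm. Lemma~\ref{lem:hide} combines the disjointly supported random sign vectors of \citet{DG} with the robust zero-chains of \citet{CDHS}, who proved the $\epsilon^{-2}$ lower bound for general unconstrained non-convex functions. The new ingredient in Theorems~\ref{thm:lower} and~\ref{thm:dunn} is the concatenation of many convex instances while keeping every sublevel set convex.

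\end{document}
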